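# The Exact Hard Violation Exponent for Constrained Markov Decision Processes with Adversarial Constraints and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Constrained Markov Decision Processes (CMDPs) with adversarial losses and constraints, unknown transitions, and one observed trajectory per episode. Let $H$ be the horizon, let $\tau$ bound the number of steps on which any one step depends, and let $\xi\le H/2$ be the Slater margin of the benchmark policy. We show that hard violation over $T$ episodes is governed by

$$I(\xi)=\frac1{2\tau}\Big(H\ln\frac{H}{H-\xi}-\xi\Big)\approx\frac{\xi^2}{4\tau H}.$$

Up to polynomial factors in the size of the CMDP, an efficient algorithm attains $\widetilde{\mathcal O}(\sqrt T)$ regret and $\widetilde{\mathcal O}(1+Te^{-I(\xi)})$ hard violation, even when violation is measured on the realized trajectories. No algorithm improves the resulting exponent of $T$, whatever its regret. For long horizons, $\widetilde{\mathcal O}(\sqrt T)$ violation therefore becomes possible at margin $\sqrt{2\tau H\ln T}$. At margin $2\sqrt{\tau H\ln T}$, the expected number of unsafe episodes becomes polylogarithmic in $T$. The lower bound also rules out a recently claimed Slater-free guarantee for this problem.

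## 1 Introduction

Reinforcement learning is increasingly proposed for tasks such as clinical treatment, driving and automated bidding, where every episode must respect a safety or budget limit. The CMDP (Altman, 1999) is the standard model for these tasks. In its online version, a learner plays $T$ episodes and is judged by its regret and its constraint violation. Three modelling choices determine the difficulty.

1. **Hard/Soft Violation:** Soft violation lets a cautious episode cancel a harmful one. Hard violation adds only the positive parts, as is appropriate when harm is irreversible.
2. **Adversarial/Stochastic Constraints:** A stochastic constraint can be estimated by averaging over episodes. An adversarial one may never appear twice.
3. **Bandit/Full Feedback:** Full feedback reveals the entire cost table. Bandit feedback reveals one trajectory, which need not tell the learner whether its policy was feasible.

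Anonymous (n.d.) poses the hardest combination of these choices. That paper states $\widetilde{\mathcal O}(\sqrt T)$ regret and hard violation without Slater's condition, using a constraint gradient that is switched on when the observed trajectory cost is positive. Three gaps remain.

**(G1)** The bandit guarantees of that paper (its Theorems 3 and 5) cannot be attained from bandit feedback. Its algorithms update a multiplier with the expected cost of the current policy, which is unobserved. Its Eqn. 41 also subtracts an upper bound on a bias term. We show that no repair is possible under the stated assumptions. Our lower bound does not concern its full-feedback theorems.

**(G2)** Other hard violation guarantees for adversarial constraints use richer feedback (Zhu et al., 2025; Yu et al., 2026), or grow linearly with the deviation from a stochastic model (Stradi et al., 2026).

**(G3)** These guarantees concern a policy's expected cost, whereas harm occurs on the trajectory that is actually followed.

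**Table 1:** Violation guarantees, omitting polynomial factors in the size of the CMDP. Regret benchmarks differ between rows.

| Work | Constraints | Constraint feedback | Violation |
|---|---|---|---|
| Stradi et al. (2025a) | Stochastic | Bandit | Hard, $\widetilde{\mathcal O}(\sqrt T)$; constant under Slater |
| Stradi et al. (2025b) | Adversarial | Bandit | Soft, $\widetilde{\mathcal O}(\sqrt T)$ |
| Zhu et al. (2025); Yu et al. (2026) | Adversarial | Full | Hard, $\widetilde{\mathcal O}(\sqrt T)$ |
| **This work** | **Adversarial** | **Bandit** | **Hard and realized, $\widetilde{\mathcal O}(1+Te^{-I(\xi)})$; optimal exponent** |

**Our Contributions:** We address the following question. **(CQ)** *With adversarial losses and constraints and a single trajectory per episode, how small can hard violation be, and how much slack does that require?*

- We give an algorithm with $\widetilde{\mathcal O}(\sqrt T)$ regret against policies of margin $\xi$ and realized hard violation $\widetilde{\mathcal O}(1+Te^{-I(\xi)})$. It handles known and unknown transitions (Theorems 1 and 2), and it is not given any feasible policy. To our knowledge, this is the first valid sublinear hard violation guarantee of polynomial size for arbitrarily varying constraints under this feedback.
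- We prove a matching lower bound (Theorem 3). It holds with known deterministic transitions, zero losses and a deterministic safe policy. When $I(\xi)=\kappa\ln T$, the optimal exponent of $T$ is exactly $\max\{0,1-\kappa\}$ (Corollary 1).
- We show that the margin must belong to the benchmark. Handing the learner a maximally safe policy does not lower the exponent unless the learner accepts linear regret.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat known and unknown transitions. Section 6 proves optimality, and Section 7 concludes.

## 2 Related Works

**Online Learning in MDPs:** Even-Dar et al. (2009) studied adversarial losses under uniform mixing. We use entropic mirror descent on occupancy measures (Zimin & Neu, 2013), its extension to confidence sets (Rosenberg & Mansour, 2019), upper occupancy bounds (Jin et al., 2020), and implicit exploration (Neu, 2015).

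**Online Learning in CMDPs:** Hard violation under stochastic constraints is treated by Efroni et al. (2020), Stradi et al. (2025a) and Zuo & Stradi (2026). Table 1 lists the nearest results for adversarial constraints. The idea of gating the constraint gradient by the observed trajectory cost comes from Anonymous (n.d.). We change both the shape of the gate and the costs that it reads.

**Online Learning with Constraints:** A benchmark that is feasible only on average is unattainable (Mannor et al., 2009), so ours is feasible in every episode. Our doubling of the multiplier is a discrete form of the exponential potential of Sinha & Vaze (2024).

The closest lower bounds are due to Aggarwal (2026). For convex optimization with noisy constraint values, that work shows that regret and hard violation cannot both be polynomially sublinear when the benchmark has no margin. We have no external noise, bound violation alone, and determine the dependence on the margin.

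Our lower bound hides a combinatorial action, as Chen et al. (2021) do for nonlinear bandits, and uses moment matching (see Wu & Yang, 2019). Deleting a dependency neighbourhood is the basic device of the Chen–Stein method (Chen, 1975). Our gate is related to the Gamma-function tail bounds of Arratia & Baxendale (2015).

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $\ln^+x=\ln\max\{x,1\}$.

### 3.1 Constrained Markov Decision Process

There are $S$ states, divided into layers $0,\dots,H$, and $A$ actions. The initial state is fixed, and a kernel $P$ leads from each layer to the next.

In episode $t$ the learner selects a Markov policy $\pi_t$. The adversary selects losses $\ell_t(s,a)\in[0,1]$ and costs $c_t(s,a)\in[-1,1]$, possibly using $\pi_t$ and the past. A trajectory $z_{t,h}=(s_{t,h},a_{t,h})$, $0\le h<H$, is then drawn. The learner sees the trajectory and the losses and costs along it. We write $\mathbb E_t$ for expectation given everything that precedes this draw.

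Let $V^\pi(f)$ be the expected sum of $f$ along a trajectory of $\pi$, and let $\mathcal C_t=\sum_hc_t(z_{t,h})$. For a benchmark $\pi^\star$, the regret and the hard violation are

$$\mathcal R_T=\sum_{t=1}^T\big(V^{\pi_t}(\ell_t)-V^{\pi^\star}(\ell_t)\big),\qquad \mathcal Z_T=\sum_{t=1}^TV^{\pi_t}(c_t)^+.$$

The realized hard violation and the number of unsafe episodes are

$$\mathcal Z_T^{\rm real}=\sum_{t=1}^T\mathcal C_t^+,\qquad \mathcal U_T=\sum_{t=1}^T\mathbf 1\{\mathcal C_t>0\}.$$

Jensen's inequality gives $\mathbb E[\mathcal Z_T]\le\mathbb E[\mathcal Z_T^{\rm real}]$. We prove upper bounds for the larger quantity and lower bounds for the smaller one.

### 3.2 Occupancy Measures

Let $\rho^{P',\pi}(s,a,s')$ be the probability that $\pi$ makes the transition $(s,a,s')$ under a kernel $P'$. We write $\rho(s,a)$ for its marginal and $\langle\rho,f\rangle=\sum_{s,a}\rho(s,a)f(s,a)$. Thus $V^\pi(f)=\langle\rho^{P,\pi},f\rangle$ and $\langle\rho,1\rangle=H$.

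Put $\rho_t=\rho^{P,\pi_t}$ and $\rho^\star=\rho^{P,\pi^\star}$. For a set $\mathcal P$ of kernels, let $\Omega(\mathcal P)$ consist of all $\rho^{P',\pi}$ with $P'\in\mathcal P$. For the sets used below, this is a polytope with a description of polynomial size (Rosenberg & Mansour, 2019).

### 3.3 Margin and Dependence Length

**Assumption 1 (Margin).** *The benchmark $\pi^\star$ is a fixed Markov policy with $V^{\pi^\star}(c_t)\le-\xi$ for every $t$, where $0\le\xi\le H/2$.*

Against an oblivious adversary, $\pi^\star$ may be the best such policy in hindsight. The value $\xi$ is an input that specifies the benchmark. It need not be the largest available margin.

**Assumption 2 (Dependence length).** *Each step $h$ has a known set $W_h\ni h$ of at most $\tau$ steps with the following property. Under every Markov policy, the joint law of $z_h$ and $(z_j)_{j\notin W_h}$ is within total variation $1/T$ of the product of these two marginals.*

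Every CMDP satisfies this with $\tau=H$. If the state is redrawn from a fixed distribution every $\tau$ steps, we can take $W_h$ to be the block containing $h$. If every policy halves total variation distances within $t_{\rm mix}$ steps, then $\tau=\mathcal O(t_{\rm mix}\log T)$ suffices (Appendix A.1).

The rate function satisfies

$$I(\xi)=\frac1{2\tau}\int_{H-\xi}^H\ln\frac{v}{H-\xi}\,dv,\qquad \frac{\xi^2}{4\tau H}\le I(\xi)\le\frac{\xi^2}{4\tau(H-\xi)}.\tag{1}$$

If $\xi<2\tau$, then $I(\xi)\le1/2$ and our violation bound is trivial. Sections 4 and 5 therefore assume $\xi\ge2\tau$.

### 3.4 Why gating is delicate: a toy example

Take $H=1$ and two actions with costs $+1$ and $-1$. The policy $(1/4,3/4)$ has margin $1/2$. Multiplying the observed cost by $\mathbf 1\{\mathcal C_t>0\}$ turns the cost table into $(1,0)$, under which that policy is infeasible.

The gate fails because it depends on the step that it weights. We will weight step $h$ using only the costs outside $W_h$.

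## 4 Known Transition Function

We describe the algorithm with a set $\mathcal P_t$ of candidate kernels, so that Section 5 can reuse the calculation. For known transitions, $\mathcal P_t=\{P\}$.

### 4.1 The Gate and the Estimators

Put $D=H-\xi+\tau\le H$. Define the gate $G$ and the penalty $\varphi$ by

$$G(x)=\exp\Big(-\frac1{2\tau}\int_{\min\{H+x-\tau,\,H-2\tau\}}^{H-2\tau}\ln^+\frac vD\,dv\Big),\qquad \varphi(x)=\Big(x+\frac\xi2\Big)\mathbf 1\{x>0\}.$$

The gate is nondecreasing and equals $1$ on $[-\tau,\infty)$. Let $\epsilon$ be its minimum value.

**Lemma 1.** *We have $\epsilon\le4e^{-I(\xi)}$, and for all $x\in[-H,H]$,*

$$(H+x)\,G(x-\tau)-D\,G(x+\tau)\ge\varphi(x)-\epsilon H.$$

*Proof.* See Appendix A.2. □

The weight of step $h$ is $G_{t,h}=G\big(\sum_{j\notin W_h}c_t(z_{t,j})\big)$. Since $|W_h|\le\tau$,

$$G(\mathcal C_t-\tau)\le G_{t,h}\le G(\mathcal C_t+\tau).\tag{2}$$

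Let $u_t(s,a)=\max_{P'\in\mathcal P_t}\rho^{P',\pi_t}(s,a)$ and $\gamma=\tau/(12SA)$. For $s$ in layer $h$, define, with $0/0=0$,

$$\hat\ell_t(s,a)=\frac{\ell_t(s,a)\mathbf 1\{z_{t,h}=(s,a)\}}{u_t(s,a)},\qquad \hat c_t(s,a)=\frac{G_{t,h}\,(1+c_t(s,a))\mathbf 1\{z_{t,h}=(s,a)\}}{u_t(s,a)+\gamma}.\tag{3}$$

Write $K=H\ln(S^2A)$. Let $\mathrm{KL}$ be the unnormalized relative entropy on triples $(s,a,s')$.

> **Algorithm 1: Gated Mirror Descent (`GMD`)**
>
> **Require:** $T$, $\xi$, the sets $W_h$, and a number $M\ge14SAK$. Set $R=\sqrt{MT}$ and $B=3M/\tau+\epsilon HT$.
>
> **For** phases $j=0,1,\dots$, until $T$ episodes have been played:
>
> 1. Set $\Lambda=2^jR/B$ and $\eta=K/(\Lambda B)$. Discard all data and restart the episode index at $t=1$. Let $\hat\rho_1$ minimize $\sum\rho\ln\rho$ over $\Omega(\mathcal P_1)$.
> 2. Play $\pi_t(a\mid s)\propto\hat\rho_t(s,a)$ and form the estimators in Eqn. 3.
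> 3. Let $\hat\rho_{t+1}$ minimize $\eta\langle\rho,\hat\ell_t+\Lambda\hat c_t\rangle+\mathrm{KL}(\rho\,\|\,\hat\rho_t)$ over $\Omega(\mathcal P_{t+1})$.
> 4. If the sum of $\varphi(\mathcal C_t)$ over this phase has reached $20B$, end the phase. Otherwise increase $t$ and return to step 2.

Each episode requires one convex program of polynomial size. The values $u_t$ are computed by dynamic programming.

### 4.2 Analysis of One Phase

Consider the first $N\le T$ episodes of a phase, conditionally on the history before it. Suppose that the event $\{t\le N\}$ is determined before episode $t$, and that $P\in\mathcal P_t$ for all $t\le N$. The following is the usual mirror descent inequality, with squares taken entrywise.

**Lemma 2.** *On every sample path,*

$$\sum_{t\le N}\Big(\langle\hat\rho_t-\rho^\star,\hat\ell_t+\Lambda\hat c_t\rangle-\eta\langle\hat\rho_t,\hat\ell_t^{\,2}+\Lambda^2\hat c_t^{\,2}\rangle\Big)\le\frac K\eta=\Lambda B.$$

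*Proof.* See Appendix A.3. □

Both $\rho_t$ and $\hat\rho_t$ are at most $u_t$. Put $e_t=\sum_{s,a}(u_t-\hat\rho_t)(s,a)$, which vanishes for known transitions.

**The losses.** We have $\mathbb E_t[\hat\ell_t]=\ell_t\rho_t/u_t\le\ell_t$. Also $\hat\rho_t\rho_t/u_t\ge\rho_t-(u_t-\hat\rho_t)$ and $\mathbb E_t\langle\hat\rho_t,\hat\ell_t^{\,2}\rangle\le SA$. Hence

$$\mathbb E_t\big[\langle\hat\rho_t-\rho^\star,\hat\ell_t\rangle-\eta\langle\hat\rho_t,\hat\ell_t^{\,2}\rangle\big]\ge\langle\rho_t-\rho^\star,\ell_t\rangle-e_t-\eta SA.\tag{4}$$

**The constraints.** Let $w_t(s,a)=\mathbb E_t[G_{t,h}\mathbf 1\{z_{t,h}=(s,a)\}]$. Clearly $w_t\le\rho_t$. Assumption 2 and Eqn. 2 also give $w_t\le\rho_t\,\mathbb E_t[G(\mathcal C_t+\tau)]+1/T$. Therefore, at every pair $(s,a)$,

$$\frac{w_t}{u_t+\gamma}\le\Gamma_t:=\min\Big\{1,\ \mathbb E_t[G(\mathcal C_t+\tau)]+\frac1{\gamma T}\Big\}.$$

This bound does not depend on the pair, so the benchmark keeps its margin. Using $0\le1+c_t\le2$ and $G\le1$, we get

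$$\mathbb E_t\langle\rho^\star,\hat c_t\rangle\le\Gamma_t\langle\rho^\star,1+c_t\rangle\le\Gamma_t(H-\xi),\qquad \mathbb E_t\langle\hat\rho_t,\hat c_t^{\,2}\rangle\le4SA\,\Gamma_t.$$

For the learner, the lower bound in Eqn. 2 gives

$$\begin{aligned}\mathbb E_t\langle\hat\rho_t,\hat c_t\rangle&=\sum_{s,a}(1+c_t)w_t-\sum_{s,a}(1+c_t)\frac{w_t}{u_t+\gamma}(u_t+\gamma-\hat\rho_t)\\&\ge\mathbb E_t\big[(H+\mathcal C_t)G(\mathcal C_t-\tau)\big]-2\Gamma_t(\gamma SA+e_t).\end{aligned}$$

Every error term carries the factor $\Gamma_t$, so a small part of the margin can absorb it. Specifically, $\eta\Lambda=K/B\le\gamma$, $6\gamma SA=\tau/2$ and $2e_t\le\tau/2+2e_t^2/\tau$. Combining the three estimates and applying Lemma 1,

$$\begin{aligned}\mathbb E_t\big[\langle\hat\rho_t-\rho^\star,\hat c_t\rangle-\eta\Lambda\langle\hat\rho_t,\hat c_t^{\,2}\rangle\big]&\ge\mathbb E_t\big[(H+\mathcal C_t)G(\mathcal C_t-\tau)\big]-D\,\Gamma_t-\frac{2e_t^2}\tau\\&\ge\mathbb E_t[\varphi(\mathcal C_t)]-\epsilon H-\frac H{\gamma T}-\frac{2e_t^2}\tau.\end{aligned}\tag{5}$$

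**Combining the two.** Write $\Delta_t=\langle\rho_t-\rho^\star,\ell_t\rangle+\Lambda\varphi(\mathcal C_t)$. Suppose that $\mathbb E\sum_{t\le N}e_t^2\le M$. Then $\mathbb E\sum_{t\le N}e_t\le R$ by Cauchy–Schwarz. Our parameters satisfy $\Lambda B\ge R$, $\eta SAT\le R$ and $H/\gamma\le M/\tau$. Taking expectations in Lemma 2 and inserting Eqns. 4 and 5 yields

$$\mathbb E\sum_{t\le N}\Delta_t\le2R+\Lambda\Big(B+\epsilon HT+\frac{3M}\tau\Big)\le4\Lambda B.\tag{6}$$

### 4.3 Doubling the Multiplier

We use only the following weaker form of Eqn. 6. Conditionally on the history before a phase,

$$\mathbb E\sum_{t\text{ in the phase}}\Delta_t\le5\Lambda B.\tag{7}$$

Let $F$ be the number of phases that reach the threshold $20B$, and let $p_j=\Pr(F\ge j)$. In phase $j$ we have $\Lambda B=2^jR$. Since $\varphi\ge0$, this phase contributes at most $2^jR(5p_j-20p_{j+1})$ to the expected regret. Summing over $j$,

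$$\mathbb E[\mathcal R_T]\le5R\Big(1-\sum_{j\ge1}2^jp_j\Big)\le5R.\tag{8}$$

On the other hand, $\mathcal R_T\ge-HT$ and $R\ge H$. So Eqn. 8 gives

$$\mathbb E[2^F]\le\sum_{j\ge0}2^jp_j\le T+2.$$

By Jensen's inequality, $\mathbb E[F]\le\log_2(T+2)$. Each phase accumulates a penalty of at most $20B+2H\le21B$. Thus

$$\mathbb E[\mathcal Z_T^{\rm real}]+\frac\xi2\,\mathbb E[\mathcal U_T]=\mathbb E\sum_{t=1}^T\varphi(\mathcal C_t)\le21B\log_2(2T+4).\tag{9}$$

For known transitions $e_t=0$, so Eqn. 6 applies to every entire phase. This proves our first theorem.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $\xi\ge2\tau$, and that $P$ is known. Under bandit feedback, `GMD` with $M=14SAK$ satisfies*

$$\mathbb E[\mathcal R_T]\le19\sqrt{HSAT\ln(S^2A)},$$

$$\mathbb E[\mathcal Z_T^{\rm real}]+\frac\xi2\,\mathbb E[\mathcal U_T]\le21\log_2(2T+4)\Big(\frac{42HSA\ln(S^2A)}\tau+4HTe^{-I(\xi)}\Big).$$

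## 5 Unknown Transition Function

Estimating $P$ usually adds $\sum_te_t$, which has order $\sqrt T$, to the violation. Eqn. 5 instead contains $e_t^2$, whose sum is polylogarithmic in $T$.

Put $\iota=\ln(2SAT^2)$. Let $n_t(s,a)$ count the visits to $(s,a)$ in the current phase before episode $t$. Let $\bar P_t$ be the corresponding empirical kernel, chosen arbitrarily at unvisited pairs. We take

$$r_t(s,a)=\sqrt{\frac{2S\iota}{\max\{1,n_t(s,a)\}}},\qquad \mathcal P_t=\big\{P':\|P'(\cdot\mid s,a)-\bar P_t(\cdot\mid s,a)\|_1\le r_t(s,a)\ \ \forall s,a\big\}.$$

**Lemma 3.** *Condition on the history before a phase. With probability at least $1-1/T$, we have $P\in\mathcal P_t$ throughout the phase. If $N$ counts the episodes of the phase before this first fails, then*

$$\mathbb E\sum_{t\le N}e_t^2\le8HS^4A\iota^2.$$

*Proof.* See Appendix A.4. □

Set $M=8HS^4A\iota^2$, which exceeds $14SAK$. Then Eqn. 6 applies to the first $N$ episodes of the phase. Further episodes exist with probability at most $1/T$, and each has $\Delta_t\le H+2\Lambda H$. Their expected contribution is therefore at most $H+2\Lambda H$. This is at most $\Lambda B$, because $\Lambda B\ge R\ge3H$ and $B\ge42H$. Hence Eqn. 7 holds, and Eqns. 8 and 9 follow as before.

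**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\xi\ge2\tau$, and that $P$ is unknown. Under bandit feedback, `GMD` with $M=8HS^4A\iota^2$ satisfies*

$$\mathbb E[\mathcal R_T]\le15S^2\iota\sqrt{HAT},$$

$$\mathbb E[\mathcal Z_T^{\rm real}]+\frac\xi2\,\mathbb E[\mathcal U_T]\le21\log_2(2T+4)\Big(\frac{24HS^4A\iota^2}\tau+4HTe^{-I(\xi)}\Big).$$

## 6 Optimality of the bounds

### 6.1 A Hidden Safe Path

Let $H=m\tau$. The *corridor CMDP* has $m$ blocks of $\tau$ steps. Each block starts at a single junction, where the action selects one of $A$ lanes. The learner follows that lane to the next junction regardless of its later actions. The transitions are deterministic and known, $S\le AH+1$, and Assumption 2 holds. All losses are zero.

We also consider a *variant with exits*. Each of its blocks has one additional known lane, with cost $-1$ and loss $1$ at every step. The policy that always takes these lanes has margin $H$.

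The adversary draws a hidden path $a^\star$ uniformly from $[A]^m$. In each episode it independently draws two disjoint sets $X,Y\subseteq[m]$ and assigns costs in block $i$ as follows:

- Every step of lane $a_i^\star$ costs $+1$ if $i\in Y$, and $-1$ otherwise.
- Every step of the other $A-1$ lanes costs $+1$ if $i\in X$, and $-1$ otherwise.

The junction step counts as part of the lane it selects. If the learner agrees with $a^\star$ on the set of blocks $J$, its feedback is determined by its own path and the set $(X\setminus J)\cup(Y\cap J)$.

We want this set to reveal nothing about $J$. Disjoint sets with independent Poisson sizes, conditioned to fit in $[m]$, have that property. Matching $k$ moments then removes the unsafe sizes of $Y$ while preserving the property for $|J|\le k$. The rate $I(\xi)$ is the Poisson large-deviation rate of the event $|X|>m/2$.

**Lemma 4.** *Let $k\ge1$ and $L=(k+1)\ln(2m)$, and suppose $m\ge256L$. For every $0\le\xi\le H/2$ there is a law of $(X,Y)$ such that:*

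*(a) $|Y|\le(H-\xi)/(2\tau)$ always;*

*(b) $(X\setminus J)\cup(Y\cap J)$ has the same law as $X$ whenever $|J|\le k$;*

*(c) $\Pr(|X|>m/2)\ge4\exp\big(-(\sqrt{I(\xi)}+8\sqrt L)^2\big)$.*

*Proof.* See Appendix A.5. □

By (a), the hidden path costs $\tau(2|Y|-m)\le-\xi$ in every episode. It has zero loss, and we take it as $\pi^\star$.

Let $A\ge m^2$ and $k=\lceil2\ln(8T)/\ln A\rceil$. Compare the true interaction with a reference interaction in which the feedback set is always a fresh copy of $X$. By (b), we can couple the two until the learner first agrees with $a^\star$ on more than $k$ blocks. In the reference interaction, the learner is independent of $a^\star$. The coupling therefore fails with probability at most

$$T\binom m{k+1}A^{-(k+1)}\le TA^{-(k+1)/2}\le\frac18.$$

Let $\beta_t$ be the expected number of hidden lanes used by $\pi_t$, given $\pi_t$ and $a^\star$. In the reference interaction, $\mathbb E[\beta_t]\le m/A\le1/256$. By Markov's inequality and the coupling, the true interaction satisfies $\Pr(\beta_t>1/8)\le1/32+1/8$.

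Let $\beta_t'$ be the expected number of exits used by $\pi_t$. It is zero in the basic corridor. In the variant, $\mathcal R_T=\tau\sum_t\beta'_t$. If $\mathbb E[\mathcal R_T]\le\tau T/64$, then $\sum_t\Pr(\beta_t'>1/8)\le T/8$. In both cases,

$$\sum_{t=1}^T\Pr(\beta_t+\beta_t'\le1/4)\ge T/2.$$

Each hidden lane or exit lowers the cost of a block by at most $2\tau$. Hence

$$V^{\pi_t}(c_t)\ge\tau\big(2|X_t|-m-2\beta_t-2\beta_t'\big).$$

This is at least $\tau/2$ when $|X_t|>m/2$ and $\beta_t+\beta_t'\le1/4$. These two events are independent, since $X_t$ is freshly drawn. Thus $\mathbb E[\mathcal Z_T]\ge(\tau T/4)\Pr(|X|>m/2)$. Applying (c) and fixing the adversary's randomness gives the following result.

**Theorem 3.** *Let $H=m\tau$, $A\ge m^2$ and $0\le\xi\le H/2$. Put*

$$L=\Big(1+\Big\lceil\frac{2\ln(8T)}{\ln A}\Big\rceil\Big)\ln(2m),$$

*and suppose $m\ge256L$. For every learner with bandit feedback in the corridor CMDP, there is an oblivious cost sequence for which a deterministic policy satisfies Assumption 1 and*

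$$\mathbb E[\mathcal Z_T]\ge\tau T\exp\Big(-\big(\sqrt{I(\xi)}+8\sqrt L\big)^2\Big).$$

*In the variant with exits, the same holds for every learner whose worst-case expected regret is at most $\tau T/64$.*

### 6.2 Minimax Optimality

For $\kappa\ge0$, consider all instances satisfying Assumptions 1 and 2 with $I(\xi)\ge\kappa\ln T$. Let $\alpha(\kappa)$ be the infimum of those $\alpha\ge0$ for which some learner guarantees $\mathbb E[\mathcal Z_T]\le\mathrm{poly}(S,A,H)\,T^\alpha$ on these instances. Theorem 2 gives $\alpha(\kappa)\le(1-\kappa)^+$.

For the converse, fix $\kappa<1$, any $\tau$, and an integer $q\ge2$. Take $m=\lceil\ln^2T\rceil$ and $A=m^q$. Then $S$, $A$ and $H$ are polylogarithmic in $T$, and $L=(2/q+o(1))\ln T$. For large $T$ we have $m\ge256L$, and some $\xi\le H/2$ satisfies $I(\xi)=\kappa\ln T$. Theorem 3 gives

$$\mathbb E[\mathcal Z_T]\ge T^{\,1-(\sqrt\kappa+8\sqrt{2/q})^2-o(1)}.$$

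Letting $q$ grow proves the matching bound.

**Corollary 1.** *For every $\kappa\ge0$, we have $\alpha(\kappa)=(1-\kappa)^+$. The exponent is the same for known and unknown transitions, for $\mathcal Z_T$ and $\mathcal Z_T^{\rm real}$, and with or without the requirement of $\widetilde{\mathcal O}(\sqrt T)$ regret.*

The case $\kappa=0$ establishes the impossibility stated in (G1). Table 2 translates the corollary into margins using Eqn. 1.

**Table 2:** Optimal hard violation when $H/\tau\gg\ln T$, up to polynomial factors in $S$, $A$ and $H$.

| Margin $\xi$ | Hard violation |
|---|---|
| $g\sqrt{\tau H\ln T}$, with $0\le g<2$ | $T^{1-g^2/4\pm o(1)}$ |
| $\sqrt{2\tau H\ln T}$ | $T^{1/2\pm o(1)}$ |
| at least $2\sqrt{\tau H\ln T}$ | $\mathcal O(\log^3T)$ |

**The price of learning.** Suppose the state resets every $\tau$ steps. By Hoeffding's inequality, a fixed policy of margin $\xi$ is unsafe with probability at most $e^{-\xi^2/(2\tau H)}$. For small $\xi/H$, having to find such a policy against an adversary halves this exponent.

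**Benchmarks without a margin.** Suppose some policy has margin $\xi_0\ge\xi$. Mix its occupancy measure, with weight $\xi/\xi_0$, into that of any always-feasible policy. The mixture has margin $\xi$, so the regret of `GMD` against that feasible policy is at most $5R+TH\xi/\xi_0$. For $\xi_0=\Theta(H)$, polylogarithmic violation thus costs $\mathcal O(\sqrt{\tau\ln T/H})$ additional loss per step. The variant with exits, at $\xi=0$, shows that some regret linear in $T$ is unavoidable against this benchmark.

## 7 Conclusion

We determined the optimal exponent of hard violation for adversarial CMDPs with bandit feedback, in terms of the benchmark's margin and the dependence length. Slater's condition cannot be dropped. However, a per-step margin of $2\sqrt{\tau\ln T/H}$ already makes all but polylogarithmically many trajectories safe, in expectation.

Our bounds hold in expectation, their polynomial factors are not optimized, and the algorithm must know the sets $W_h$. The lower bound uses polylogarithmically many actions. The exact exponent for a fixed number of actions remains open.

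**Broader Impact Statement.** This work is theoretical. It indicates how much safety margin a system needs when it learns only from its own trajectories. The guarantees still allow some unsafe episodes, and they do not apply if no policy has the specified margin.

## A Appendix

### A.1 Mixing implies Assumption 2

Let $b=t_{\rm mix}\lceil\log_2(4T)\rceil$, and let $W_h$ contain the steps within distance $b$ of $h$. Write $U$ and $U'$ for the parts of the trajectory before and after $W_h$.

The law of $z_h$ given $U$ is within $1/(4T)$ of its marginal. So is the law of $U'$ given $(U,z_h)$. Hence $(U,z_h,U')$ is within $1/(2T)$ of the product of its three marginals. It follows that $(U,U')$ is within $1/(2T)$ of the product of its two marginals. The triangle inequality gives Assumption 2 with $\tau=2b+1$.

### A.2 Proof of Lemma 1

Since $\xi\le H-\xi$, Eqn. 1 gives

$$\int_{-\infty}^H\ln^+\frac vD\,dv\ge2\tau I(\xi)-\xi\ln\Big(1+\frac\tau{H-\xi}\Big)\ge2\tau I(\xi)-\tau.$$

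The interval $[H-2\tau,H]$ contributes at most $2\tau\ln2$, because $D\ge H/2$. Thus $\ln(1/\epsilon)\ge I(\xi)-\frac12-\ln2$, which proves the first claim.

For the second claim, denote its left side by $\psi(x)$. There are three cases.

- If $x>0$, both gates equal $1$. Then $\psi(x)=x+\xi-\tau\ge\varphi(x)$.
- If $D-H\le x\le0$, then $2\tau\ln\frac{G(x+\tau)}{G(x-\tau)}$ is the integral of $\ln^+(v/D)$ over a subset of $[H+x-2\tau,H+x]$. Hence $G(x+\tau)/G(x-\tau)\le(H+x)/D$, and $\psi(x)\ge0$.
- If $x<D-H$, both gates equal $\epsilon$. Then $\psi(x)=\epsilon(H+x-D)\ge-\epsilon H$. □

### A.3 Proof of Lemma 2

Let $g_t=\hat\ell_t+\Lambda\hat c_t\ge0$ and $\tilde\rho_{t+1}=\hat\rho_te^{-\eta g_t}$. Direct expansion gives

$$\eta\langle\hat\rho_t-\rho^\star,g_t\rangle=\mathrm{KL}(\rho^\star\|\hat\rho_t)-\mathrm{KL}(\rho^\star\|\tilde\rho_{t+1})+\langle\hat\rho_t,e^{-\eta g_t}-1+\eta g_t\rangle.$$

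The last term is at most $\frac{\eta^2}2\langle\hat\rho_t,g_t^2\rangle\le\eta^2\langle\hat\rho_t,\hat\ell_t^{\,2}+\Lambda^2\hat c_t^{\,2}\rangle$.

For $t<N$, the point $\hat\rho_{t+1}$ is the KL projection of $\tilde\rho_{t+1}$ onto a convex set containing $\rho^\star$. So $\mathrm{KL}(\rho^\star\|\hat\rho_{t+1})\le\mathrm{KL}(\rho^\star\|\tilde\rho_{t+1})$, and the sum telescopes.

Finally, $\hat\rho_1$ maximizes entropy over a convex set containing $\rho^\star$. Hence $\mathrm{KL}(\rho^\star\|\hat\rho_1)$ is at most the entropy of $\hat\rho_1$, which is at most $H\ln(S^2A)=K$. □

### A.4 Proof of Lemma 3

For $n$ independent samples from a law on at most $S$ points, the empirical law has $\ell_1$ error at least $r$ with probability at most $2^Se^{-nr^2/2}$ (Weissman et al., 2003). With $r^2=2S\iota/n$, this is at most $1/(SAT^2)$. A union bound over pairs and over $n\le T$ proves the first claim. At unvisited pairs, the radius exceeds $2$.

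Now suppose $P,P'\in\mathcal P_t$. Their next-state laws at $(s,a)$ differ by at most $r_t(s,a)$ in total variation. Coupling step by step, their trajectory laws under $\pi_t$ differ by at most $d_t=\langle\rho_t,r_t\rangle$.

Both $u_t(s,a)$ and $\hat\rho_t(s,a)$ arise from $\pi_t$ and a kernel in $\mathcal P_t$. They therefore differ by at most $2d_t\pi_t(a\mid s)$, so $e_t\le2Sd_t$. By Cauchy–Schwarz,

$$e_t^2\le4S^2H\,\mathbb E_t\sum_hr_t(z_{t,h})^2.$$

Each pair is visited at most once per episode. On every sample path,

$$\sum_{t,h}r_t(z_{t,h})^2\le2S\iota\cdot SA\,(2+\ln T)\le2S^2A\iota^2.$$

The last two displays prove the second claim. □

### A.5 Proof of Lemma 4

Write $I=I(\xi)$, $\theta=(H-\xi)/(2\tau)\in[m/4,m/2]$ and $\mu=\lfloor\theta-\sqrt{mL}\rfloor$. Since $m\ge256L$,

$$\sqrt{mL}\le\theta-\mu\le2\sqrt{mL},\qquad \mu\ge m/8\ge2k.$$

Let $p$ be the Poisson mass function with mean $\mu$, and let $f(a,b)=a\ln(a/b)-a+b$. Stirling's bound and the Poisson Chernoff bound give

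$$p(j)\ge\frac{e^{-f(j,\mu)}}{e\sqrt j}\quad(j\ge1),\qquad \sum_{j>\theta}p(j)\le e^{-(\theta-\mu)^2/(2\theta)}\le e^{-L}.\tag{10}$$

**A symmetric law.** Draw sizes $(n,n')$ with probability proportional to $p(n)p(n')\mathbf 1\{n+n'\le m\}$. Then draw uniform disjoint sets $X,Y$ of those sizes. The probability of a particular pair is proportional to $\mu^{n+n'}(m-n-n')!$, which depends only on $|X\cup Y|$. Exchanging the two sets inside $J$ therefore preserves the law. So (b) holds for this law and every $J$.

**Removing unsafe sizes.** Fix $n$. If $m-n\le\theta$, leave the weights of $n'$ unchanged. Otherwise, let $\lambda_0,\dots,\lambda_k$ be the Lagrange basis polynomials for the nodes $\mu,\mu-1,\dots,\mu-k$. Delete the weights $p(j)$ for $\theta<j\le m-n$, and add

$$\sum_{\theta<j\le m-n}p(j)\lambda_i(j)$$

to the weight at $\mu-i$. This preserves the weighted sum of every polynomial of degree at most $k$.

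Since $|\lambda_i(j)|\le m^k$, Eqn. 10 bounds each correction in absolute value by $m^ke^{-L}=2^{-k}/(2m)$. The original weight satisfies

$$p(\mu-i)\ge2^{-k}p(\mu)\ge2^{-k}/(2m).$$

So the new weights are nonnegative. They define a law satisfying (a), with the same marginal for $X$.

**Small overlaps see no change.** Fix $X$ of size $n$, a set $J$ with $|J|\le k$, and $Q\subseteq J\setminus X$. Put $d=|J\setminus X|$. In falling-factorial notation,

$$\Pr\big(Y\cap J=Q\ \big|\ X,\,|Y|=n'\big)=\frac{(n')_{|Q|}\,(m-n-n')_{d-|Q|}}{(m-n)_d}.$$

This is a polynomial in $n'$ of degree at most $k$. The modification therefore preserves the law of $(X,Y\cap J)$, which proves (b).

**Probability of an unsafe set.** Let $n_0=\lfloor m/2\rfloor+1$. We have $n_0+\mu\le m$, and the normalizing constant of the symmetric law is at most $1$. Hence

$$\Pr(|X|=n_0)\ge p(n_0)p(\mu)\ge\frac{e^{-f(n_0,\mu)}}{e^2m}\ge\frac{e^{-f(m/2,\mu)}}{8e^2m}.$$

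The last step uses $\partial_af(a,\mu)=\ln(a/\mu)\le\ln8$ for $a\le m$.

Now $f(m/2,\theta)=I$, and Eqn. 1 gives $m/2-\theta=\xi/(2\tau)\le\sqrt{mI}$. Consequently,

$$f(m/2,\mu)-I=\int_\mu^\theta\frac{m/2-b}{b}\,db\le2\sqrt{mL}\cdot\frac8m\big(\sqrt{mI}+2\sqrt{mL}\big)=16\sqrt{IL}+32L.$$

Since $32e^2m\le(2m)^2\le e^L$, we conclude that

$$\Pr(|X|>m/2)\ge4e^{-I-16\sqrt{IL}-33L}\ge4\exp\big(-(\sqrt I+8\sqrt L)^2\big).$$

This proves (c). □
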